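# A Short Proof of the Rate-Distortion Theorem for Asynchronously Sampled Cyclostationary Gaussian Processes with Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a zero-mean cyclostationary Gaussian process with a continuous autocorrelation function and finite memory. It is sampled at an interval incommensurate with its period and compressed under mean squared error. Tan, Dabora and Poor showed that, when bounded delays are allowed between sampled sequences, its rate-distortion function (RDF) is the limit superior of the RDFs of a sequence of synchronously sampled processes. Their theorem assumes a diagonally dominant autocorrelation function and a small distortion. We give a proof of about one page, which transfers a codebook from one sampling grid to a nearby grid and uses no information measures. The proof needs no diagonal dominance and holds at every positive distortion. It also shows that the limit superior is a limit, and that neither the initial sampling phase nor the delays affect the RDF. An example shows that incommensurability cannot be dropped.

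## 1 Introduction

The statistics of a modulated signal repeat with the transmitter's clock, while a receiver samples the signal with a clock of its own. If the ratio of the two periods is rational, the sampling is called *synchronous*, and the samples again have periodic statistics. If the ratio is irrational, the sampling is *asynchronous*, and the statistics of the samples are only almost periodic. This paper concerns the rate-distortion function (RDF) in the asynchronous case.

For synchronous sampling of a Gaussian source, Kipnis, Goldsmith and Eldar [2] expressed the RDF by reverse water-filling. Abakasanga, Shlezinger and Dabora [3] treated asynchronous sampling with independent samples. Tan, Dabora and Poor treated sources with finite memory, first without processing delay [4] and then with a bounded delay between sampled sequences [1]. Both settings also appear in [5]. Dabora and Abakasanga [6] studied the corresponding channel coding problem.

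The asynchronous results use the information-spectrum method [7]. In particular, the proof of [1, Thm. 2] establishes uniform integrability of the distortion, convergence of covariance eigenvalues and of optimized log-determinants, concentration of information densities, and entropy bounds for guard intervals. Another possible route would combine a coding theorem for nonstationary Gaussian sources, such as that of [8], with eigenvalue asymptotics for almost periodic matrices, in the spirit of [9]. The proof below needs neither a coding theorem for the asynchronous source nor any eigenvalue asymptotics.

***Main Contributions:*** We prove [1, Thm. 2] by comparing codes directly. Take a good code for one sampling grid, and cut the samples it describes into long independent pieces. An irrational rotation comes close to every phase within a bounded number of steps. Hence every nearby grid contains close copies of these pieces, separated by relatively short gaps. We apply the old codebook to the copies and a fine scalar quantizer to the gaps. The gaps cost little rate, and their small error compensates for the mismatch in the copies. The two grids can exchange roles, so one lemma gives both achievability and the converse.

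For the finite-memory model of [1] with asynchronous sampling, this argument removes the diagonal dominance and small distortion hypotheses. It also proves that the RDF is independent of the initial phase, which is the operational form of a conjecture in [4, Remark 1].

Several ingredients come from earlier work. Guard intervals and phase realignment are used in the achievability scheme of [1]; see also [6]. Here the realignment is done by waiting for a suitable sample on a fixed grid. The bound on the error of a codebook applied to a nearby source is the mismatch argument of Gray, Neuhoff and Shields [10]. Matching two processes after deleting a small fraction of their symbols is the idea behind Feldman's $\bar f$ distance [11].

***Organization:*** Sec. 2 gives the model and four elementary facts. Sec. 3 states the theorem, Sec. 4 discusses its scope, and Sec. 5 concludes. The proofs are in Appendices A and B.

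## 2 Preliminaries, Model and Problem Statement

### 2.1 Notations

Logarithms are to base 2, $x^+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm. A *codebook* is a nonempty finite set $\mathcal B\subset\mathbb R^N$. For a random vector $\mathbf U$ in $\mathbb R^N$, put

$$
e(\mathbf U,\mathcal B)=\mathbb E\Big\{\min_{\mathbf y\in\mathcal B}\|\mathbf U-\mathbf y\|^2\Big\}.
$$

This is the total squared error of the best encoder for $\mathcal B$, so a code is specified by its codebook.

### 2.2 Cyclostationary Gaussian Processes

As in [1], the source $X(t)$, $t\in\mathbb R$, is a real zero-mean Gaussian process. Its autocorrelation function $c(t,\lambda)=\mathbb E\{X(t)X(t+\lambda)\}$ is uniformly continuous, and there are positive constants $T_c,\gamma,\lambda_c$ such that

$$
c(t+T_c,\lambda)=c(t,\lambda),\qquad |c(t,\lambda)|\le\gamma,\qquad c(t,\lambda)=0\ \text{ for }|\lambda|>\lambda_c .
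$$

These assumptions hold throughout. We call finite sets of instants $A_1,\dots,A_K$ *separated* if any two instants from different sets are more than $\lambda_c$ apart.

### 2.3 Rate-Distortion Theory

For a sampling interval $T>0$ and an initial phase $\phi$, write

$$
\mathbf X^l_{T,\phi}=\big(X(\phi),X(\phi+T),\dots,X(\phi+(l-1)T)\big).
$$

**Definition 1 (RDF without delay).** $R(D;T,\phi)$ is the infimum of the rates $R\ge0$ for which there are codebooks $\mathcal B_l\subset\mathbb R^l$ with

$$
|\mathcal B_l|\le 2^{lR},\qquad \limsup_{l\to\infty}\frac1l\,e(\mathbf X^l_{T,\phi},\mathcal B_l)\le D .
$$

We use only the following facts about the source and the distortion measure.

**Lemma 1.**

**(a)** For every $\sigma>0$ there is $\eta>0$ such that $\mathbb E\{(X(t)-X(s))^2\}\le\sigma^2$ whenever $|t-s|\le2\eta$.

**(b)** Let $z_1,\dots,z_K$ be integers. If the sets $A_j$ are separated and the sets $A_j+z_jT_c$ are also separated, then the two vectors of samples, listed set by set, have the same distribution.

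**(c)** For every $D>0$ there is an integer $b\ge1$ such that each sample $X(t)$ has a $b$-bit scalar quantizer with mean squared error at most $D/2$.

**(d)** For square-integrable random vectors $\mathbf U,\mathbf V$ in $\mathbb R^N$ and any codebook $\mathcal B\subset\mathbb R^N$,

$$
\sqrt{e(\mathbf V,\mathcal B)}\le\sqrt{e(\mathbf U,\mathcal B)}+\sqrt{\mathbb E\{\|\mathbf V-\mathbf U\|^2\}} .
$$

*Proof.* See Appendix A.

### 2.4 Problem Formulation

Fix an integer $p\ge1$. For $\epsilon\in[0,1)$, let

$$
T_s(\epsilon)=\frac{T_c}{p+\epsilon},\qquad \tau_c=\Big\lceil\frac{(p+1)\lambda_c}{T_c}\Big\rceil .
$$

Sampling at interval $T_s(\epsilon)$ is asynchronous exactly when $\epsilon$ is irrational.

In [1], the sampler may pause between sequences and thereby select their initial phases. The setting is specified there in words and through a coding scheme. We formalize it as follows, and show in Sec. 4.1 that the details of the convention do not matter.

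**Definition 2 (RDF with bounded delay).** A *schedule* of $k\ge1$ sequences of length $l$ consists of deterministic starting times $s_1,\dots,s_k$ with

$$
0\le s_{j+1}-(s_j+lT)\le\tau_cT+T_c .
$$

Its sample vector is $\mathbf Y_l=(\mathbf X^l_{T,s_1},\dots,\mathbf X^l_{T,s_k})$. The RDF $R^{\rm del}(D;T)$ is the infimum of the rates $R\ge0$ for which one can choose, for each $l$, a number $k=k(l)$, a schedule and a codebook $\mathcal B_l\subset\mathbb R^{kl}$ with

$$
|\mathcal B_l|\le2^{klR},\qquad \limsup_{l\to\infty}\frac1{kl}\,e(\mathbf Y_l,\mathcal B_l)\le D .
$$

Taking $k=1$ and using Lemma 1(c), we have

$$
R^{\rm del}(D;T)\le R(D;T,\phi)\le b\qquad\text{for all }T,\phi. \tag{1}
$$

The quantity to be determined is $R_\epsilon(D)=R^{\rm del}(D;T_s(\epsilon))$.

## 3 Results

Let $\epsilon_n=\lfloor n\epsilon\rfloor/n$. Sampling at interval $T_s(\epsilon_n)$ is synchronous, and its RDF at the best initial phase is

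$$
R_n(D)=\inf_{\phi\in[0,T_c)}R\big(D;T_s(\epsilon_n),\phi\big).
$$

This quantity is denoted $R_{\epsilon_n}(D)$ in [1]. As in that paper, it is evaluated by the following known formula.

**Theorem 1** ([2, Thm. 1 and Sec. II-C]). Suppose that $MT\in T_c\mathbb Z$ for an integer $M\ge1$. Let $\mu_0(f),\dots,\mu_{M-1}(f)$ be the eigenvalues of the power spectral density matrix of the stationary vector process $(\mathbf X^M_{T,\phi+iMT})_{i\in\mathbb Z}$. If $D>0$ is below the average variance of the samples, then

$$
R(D;T,\phi)=\frac1{2M}\sum_{r=0}^{M-1}\int_{-1/2}^{1/2}\Big(\log\frac{\mu_r(f)}{\theta}\Big)^{+}df,
$$

where $\theta$ solves $D=\frac1M\sum_r\int_{-1/2}^{1/2}\min\{\mu_r(f),\theta\}\,df$. For all other $D>0$, the RDF is zero.

Theorem 1 makes the right-hand side of (3) below explicit. It is not used in the proof of the main theorem.

**Theorem 2.** Let $X$ satisfy the assumptions of Sec. 2.2, let $\epsilon\in(0,1)$ be irrational, and let $D>0$. Then $R(D;T_s(\epsilon),\phi)=R_\epsilon(D)$ for every $\phi$, and

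$$
\lim_{T\to T_s(\epsilon)}\ \sup_\phi\,\big|R(D;T,\phi)-R_\epsilon(D)\big|=0. \tag{2}
$$

In particular,

$$
R_\epsilon(D)=\lim_{n\to\infty}R_n(D). \tag{3}
$$

*Proof.* See Appendix B.

The main theorem of [1] states that $R_\epsilon(D)=\limsup_nR_n(D)$ for the asynchronously sampled source. It assumes in addition that $T_s(\epsilon)<\lambda_c$ and that, for some $\gamma_c>0$,

$$
\min_{0\le t<T_c}\Big\{c(t,0)-2\tau_c\max_{|\lambda|>T_c/(p+1)}|c(t,\lambda)|\Big\}\ge\gamma_c,\qquad D\le\gamma_c. \tag{4}
$$

It is therefore a special case of (3).

## 4 Discussion and an Example

### 4.1 The Delay Convention

One could prescribe the first starting time, or allow only one sequence per codeword. The resulting RDF lies between $R^{\rm del}(D;T_s(\epsilon))$ and $R(D;T_s(\epsilon),\phi)$ for a suitable $\phi$. For irrational $\epsilon$, these two bounds are equal by Theorem 2.

The scheme in [1, Appendix B] also counts the guard samples in the distortion and the pauses in the rate normalization. This adds a nonnegative error and multiplies the normalization $kl$ by $1+O(1/l)$. Definition 2 enters the proof of Lemma B.1 only through (B.3), which survives both changes. Codes without pauses remain admissible, so Theorem 2 holds under this accounting too.

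### 4.2 Irrationality Is Needed

Asynchronous sampling is the subject of [1], although its theorem does not repeat the condition $\epsilon\notin\mathbb Q$. The following example shows that the identity $R_\epsilon(D)=\limsup_nR_n(D)$ can fail for rational $\epsilon$, even under (4).

Take $T_c=p=1$, $\epsilon=1/2$ and $X(t)=a(t)W(t)$. Here $W$ is a zero-mean stationary Gaussian process with autocorrelation $\rho$, and

$$
\log a(t)=\tfrac14(\cos2\pi t+\cos6\pi t),\qquad \rho(\lambda)=\big((1-\tfrac43|\lambda|)^+\big)^2 .
$$

The function $\rho$ is an autocorrelation because it is the square of a triangular one. We have $\lambda_c=3/4>T_s(\epsilon)=2/3$ and $\tau_c=2$. Also $2^{-1/2}\le a\le2^{1/2}$, and $\rho(\lambda)\le1/9$ for $|\lambda|\ge1/2$. Thus (4) holds with $\gamma_c=\frac12-\frac49=\frac1{18}$, for any $0<D\le\frac1{18}$.

Let $T\in(1/2,1)$ with $MT\in\mathbb Z$. The samples of $W$ have spectral density $S_T(f)=1+2\rho(T)\cos2\pi f\ge7/9$. The matrix in Theorem 1 is $\mathsf A\mathsf S(f)\mathsf A$, where $\mathsf A=\operatorname{diag}\big(a(\phi+iT)\big)_{0\le i<M}$ and $\mathsf S(f)$ has eigenvalues $S_T((f+r)/M)$, $0\le r<M$. The eigenvalues of $\mathsf A\mathsf S(f)\mathsf A$ are at least $7/18>D$, so $\theta=D$. Taking determinants gives

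$$
R(D;T,\phi)=\psi(T)+\frac1M\sum_{i=0}^{M-1}\log a(\phi+iT),
\qquad
\psi(T)=\frac12\int_{-1/2}^{1/2}\log\frac{S_T(f)}D\,df .
$$

At $T=2/3$ and $\phi=1/6$, the average of $\log a$ is $-1/4$. Hence $R_\epsilon(D)\le\psi(2/3)-1/4$.

For odd $n\ge3$, the interval $T=T_s(\epsilon_n)=2n/(3n-1)$ lies in $(2/3,3/4]$. Neither $T$ nor $3T$ is an integer, so the average of $\log a$ vanishes for every $\phi$. Since $\psi$ is continuous,

$$
\limsup_{n\to\infty}R_n(D)\ge\psi(2/3)\ge R_\epsilon(D)+\tfrac14 .
$$

## 5 Conclusion

For the finite-memory Gaussian sources of Sec. 2.2, a good code can be moved between any two sampling grids sufficiently close to an asynchronous one, with no increase in distortion and an arbitrarily small increase in rate. The RDF is therefore continuous in the sampling interval at every asynchronous interval, uniformly in the phase. The characterization in [1] follows for every positive distortion. We have not quantified the speed of convergence in (3).

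## Appendix A: Proof of Lemma 1

(a) We have $\mathbb E\{(X(t+\lambda)-X(t))^2\}=c(t+\lambda,0)+c(t,0)-2c(t,\lambda)$. By uniform continuity, this tends to zero as $\lambda\to0$, uniformly in $t$.

(b) Both vectors are zero-mean Gaussian. Covariances within a set agree by periodicity, and covariances between different sets vanish in both vectors.

(c) Truncating and rounding a standard Gaussian variable gives a quantizer with finitely many levels and mean squared error at most $D/(2\gamma)$. Scale its levels by $\sqrt{c(t,0)}\le\sqrt\gamma$.

(d) The distance from $\mathbf V$ to $\mathcal B$ is at most the distance from $\mathbf U$ to $\mathcal B$ plus $\|\mathbf V-\mathbf U\|$. Apply Minkowski's inequality. ∎

## Appendix B: Proof of Theorem 2

Write $T_*=T_s(\epsilon)$, so that $T_*/T_c$ is irrational.

**Lemma B.1 (Codebook transfer).** For all $D,\delta>0$ there is an open interval $\mathcal I$ containing $T_*$ such that

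$$
R(D;T',\phi)\le R^{\rm del}(D;T)+\delta\qquad\text{for all }T,T'\in\mathcal I\text{ and all }\phi .
$$

*Proof.* Take $b$ from Lemma 1(c). Choose an integer $q\ge b/\delta$, and define $\sigma>0$ by

$$
(\sqrt D+2\sigma)^2=D+\frac D{2q}. \tag{B.1}
$$

Take $\eta$ from Lemma 1(a) for this $\sigma$.

The nonnegative multiples of $T_*$ are dense modulo $T_c$. Hence there is an integer $g$ such that $gT_*>\lambda_c+4\eta$ and every real number is, modulo $T_c$, within $\eta/2$ of one of $0,T_*,\dots,(g-1)T_*$. Choose an integer $w\ge2g$ so large that $m=qw$ satisfies

$$
(m+g)D<m(\sqrt D+\sigma)^2. \tag{B.2}
$$

Let $\mathcal I$ be an open interval containing $T_*$, of length at most $\eta/m$, on which $gT>\lambda_c+4\eta$. Fix $T,T'\in\mathcal I$ and $R>R^{\rm del}(D;T)$.

*Step 1: Cut a good code into pieces.* Take schedules and codebooks of rate $R$ for the interval $T$, as in Definition 2. Divide each of the $k$ sequences into groups of $m+g$ consecutive instants, ignoring any remainder. Call the first $m$ instants of a group a *piece*. There are $K=k\lfloor l/(m+g)\rfloor$ pieces, and they are separated because $gT>\lambda_c$.

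As $l\to\infty$, we have $kl/K\to m+g<m+w$. Together with (B.2), this lets us fix one $l$ for which

$$
\log|\mathcal B_l|\le K(m+w)R,\qquad e(\mathbf Y_l,\mathcal B_l)\le Km(\sqrt D+\sigma)^2. \tag{B.3}
$$

Let $\mathbf U$ be the vector of the $Km$ samples in the pieces, and let $\mathcal B$ be the projection of $\mathcal B_l$ onto those coordinates. Projection increases neither size nor error, so (B.3) also holds for $\mathbf U$ and $\mathcal B$.

*Step 2: Find copies of the pieces on the new grid.* Consider any $L=K(m+w)$ consecutive instants of the grid $\phi+T'\mathbb Z$. Divide them into $K$ *frames* of $m+w$ instants each. Let $u_j$ be the first instant of piece $j$.

Since $m\ge2g$, we have $g|T'-T_*|\le\eta/2$. By the choice of $g$, one of the first $g$ instants of frame $j$, say $v_j$, therefore satisfies

$$
|v_j-(u_j+z_jT_c)|\le\eta\qquad\text{for some integer }z_j .
$$

Call $\{v_j+iT':0\le i<m\}$ the *copy* of piece $j$. For $0\le i<m$,

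$$
\big|(v_j+iT')-(u_j+z_jT_c+iT)\big|\le\eta+m|T'-T|\le2\eta. \tag{B.4}
$$

Since $w\ge2g$, each copy lies in its frame and is followed there by at least $g$ instants. Distinct copies are thus at least $gT'>\lambda_c+4\eta$ apart. By (B.4), the pieces remain separated after their translations by $z_jT_c$.

Let $\mathbf V$ be the vector of samples at the copies, and $\mathbf U'$ the vector of samples at the translated pieces. By Lemma 1(b), $\mathbf U'$ has the distribution of $\mathbf U$. By (B.4) and Lemma 1(a), $\mathbb E\{\|\mathbf V-\mathbf U'\|^2\}\le Km\sigma^2$. Lemma 1(d), (B.3) and (B.1) now give

$$
e(\mathbf V,\mathcal B)\le Km(\sqrt D+2\sigma)^2=KmD+\frac{KwD}2. \tag{B.5}
$$

*Step 3: Quantize the remaining samples.* Encode $\mathbf V$ with $\mathcal B$, and encode the other $Kw$ samples with the scalar quantizers of Lemma 1(c). The positions of the copies are deterministic, so they need not be transmitted. By (B.5), the total squared error on the $L$ samples is at most

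$$
KmD+\frac{KwD}2+\frac{KwD}2=LD .
$$

By (B.3), the logarithm of the size of this product codebook is at most

$$
LR+Kwb=L\Big(R+\frac b{q+1}\Big).
$$

To encode $\mathbf X^N_{T',\phi}$, apply this construction to each of $\lfloor N/L\rfloor$ successive stretches of $L$ samples, and use scalar quantizers on the fewer than $L$ samples left over. The distortion is at most $D$. The rate is at most $R+b/(q+1)+Lb/N$, which is below $R+\delta$ for large $N$. Hence $R(D;T',\phi)\le R+\delta$. Letting $R$ decrease to $R^{\rm del}(D;T)$ proves the lemma. ∎

*Proof of Theorem 2.* Fix $\delta>0$, and take $\mathcal I$ from Lemma B.1. For $T\in\mathcal I$ and any $\phi$, apply the lemma and (1) alternately:

$$
R(D;T,\phi)-\delta\ \le\ R^{\rm del}(D;T_*)\ \le\ R(D;T_*,\phi)\ \le\ R^{\rm del}(D;T)+\delta\ \le\ R(D;T,\phi)+\delta .
$$

Thus $|R(D;T,\phi)-R_\epsilon(D)|\le\delta$ for all $T\in\mathcal I$ and all $\phi$. Since $\delta$ is arbitrary, this proves (2), and the case $T=T_*$ gives $R(D;T_*,\phi)=R_\epsilon(D)$. Finally, $T_s(\epsilon_n)\to T_*$, so taking the infimum over $\phi$ gives (3). ∎
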